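# Rigidity Results for Invexity Kernels in Cone Saddle-Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kimura's existence theorem for weak cone saddle-points assumes cone invexity with a kernel $\eta$ for which $u\mapsto F'(x,y)\eta(u,x)$ is cone quasiconvex. We ask how much freedom this leaves to $\eta$. In Section 1, we describe the question and earlier work. In Section 2, we define rigid sets of linear functionals by a condition on quadratic maps. In Section 3, we prove a one-sided version of the fundamental theorem of projective geometry. We deduce that, for a function on a convex subset of $R^n$, $n\ge2$, the kernel is linear fractional on the interior whenever it is based at an interior point whose scalarized derivatives form a rigid set. No regularity of the kernel is assumed. If this holds at every point and the domain is $R^n$, the function is cone convex. In Section 4, we consider $p\le n+3$ objectives, ordered componentwise, at a point with a strictly positive multiplier where the derivative has rank $n\ge2$. The linearization is then forced to be linear fractional exactly when $p=n+3$ and the normalized multipliers form a polygon with $p$ sides. We also settle rank two for every closed ordering cone in finite dimensions.

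*2020 Mathematics Subject Classification:* Primary: 90C29; Secondary: 26B25, 49J40, 51A05.
*Keywords:* Cone saddle-points, cone invexity, cone quasiconvexity, linear fractional maps, fundamental theorem of projective geometry.

## 1 Introduction

Kazmi and Khan [5] studied vector-valued saddle-point problems through vector variational inequalities. Kimura [6] carried this approach over to the cone invex functions of Craven and Glover [4], where $u-x$ is replaced by a kernel $\eta(u,x)$. His use of the Fan-KKM lemma needs $u\mapsto F'(x,y)\eta(u,x)$ to be cone quasiconvex. Kernels affine in $u$ have this property, but if they vanish on the diagonal they give only cone convex functions [6, Corollary 3.6 and Proposition 3.7]. Example 2 of [6], with two variables and two objectives, shows that other kernels are possible. It is then natural to ask whether such examples persist when there are more objectives, or whether quasiconvexity itself pushes the kernel back toward $u-x$.

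In this paper, we show that it does so under an explicit condition on the first derivatives at an interior point. The quasiconvexity inequalities then determine the linearization up to a single linear functional, although $\eta$ is not even assumed continuous. For a derivative of rank $n\ge2$ and the componentwise order, the condition can first be met with $n+3$ objectives. It is then met exactly when the normalized multipliers include a strictly positive one and form a polygon with $n+3$ sides.

The main step is a geometric theorem. Its closest predecessors are versions of the fundamental theorem of projective geometry, for maps preserving all segments [1, 7] or the lines through $n+2$ points [2], and the theory of webs formed by $n+2$ families of hypersurfaces [8]. Those results assume that flat sets correspond to flat sets. We assume only that the preimages of half-spaces with prescribed normals are convex, together with a first-order condition at one point. Suitable sets of $n+3$ normals suffice, and $n+2$ never do.

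## 2 Preliminary and terminology

Throughout, $X,Y,Z$ are real normed spaces, $K\subset X$ is convex, $E\subset Y$ is nonempty, and $C\subset Z$ is a solid pointed convex cone. The function $F:X\times Y\to Z$ has a Fréchet derivative $F'(x,y)$ in the first variable for $x\in K$, $y\in E$. A map $f:K\to Z$ is *$C$-quasiconvex* if $\{u\in K: f(u)\in z-C\}$ is convex for every $z\in Z$.

In [6], a weak $C$-saddle-point is obtained from a pair $(x_0,y_0)$ such that $y_0$ is a weak maximizer of $F(x_0,\cdot)$ and

$$\text{(Q)}\qquad F'(x_0,y_0)\eta(u,x_0)\notin-\operatorname{int}C\quad\text{for all }u\in K.$$

We use only two of the hypotheses of [6, Theorem 3.3], namely invexity and condition (i).

**Definition 2.1.** A map $\eta:K\times K\to X$ is an *admissible kernel for $F$ at $x\in K$* if, for every $y\in E$,

(A1) $F(u,y)-F(x,y)-F'(x,y)\eta(u,x)\in C$ for all $u\in K$;

(A2) $u\mapsto F'(x,y)\eta(u,x)$ is $C$-quasiconvex on $K$.

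It is *admissible* if it is admissible at every $x\in K$.

Let $C^*$ be the dual cone, and let $\operatorname{ext}C^*$ be the set of nonzero functionals on its extreme rays. The set of *scalarized derivatives* at $x$ is

$$D(x):=\{\ell\circ F'(x,y):\ \ell\in\operatorname{ext}C^*,\ y\in E\}\subset X^*.$$

The next lemma is known; see [3]. We include a proof for the present setting.

**Lemma 2.2.** *If $f$ is $C$-quasiconvex and $\ell\in\operatorname{ext}C^*$, then $\ell\circ f$ is quasiconvex.*

*Proof.* The function $\sigma(z_1,z_2):=\inf\{\ell(z):z-z_1\in C,\ z-z_2\in C\}$ is finite and sublinear. Fix $(z_1,z_2)$. By the Hahn-Banach theorem, $\sigma$ has a linear minorant $(\ell_1,\ell_2)$ which agrees with it there.

From $\sigma(z,z)=\ell(z)$ we get $\ell_1+\ell_2=\ell$. From $\sigma(-c,0)\le0$ and $\sigma(0,-c)\le0$ for $c\in C$, we see that $\ell_1,\ell_2$ are nonnegative on $C$. They are continuous because $C$ is solid. Hence $\ell_1=t\ell$ with $t\in[0,1]$, and $\sigma(z_1,z_2)\le\max\{\ell(z_1),\ell(z_2)\}$.

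Finally, $C$-quasiconvexity gives $\ell(f(u))\le\sigma(f(u_1),f(u_2))$ for $u\in[u_1,u_2]$. □

Let $V$ be a real vector space of finite dimension $n\ge2$. A *quadratic map* $\Gamma:V\to V$ is a homogeneous polynomial map of degree two. We call it *radial* if $\Gamma(v)=b(v)v$ for some $b\in V^*$. It suffices for this that $\Gamma(v)\in Rv$ for every $v$, since the identities $v_1\Gamma_j=v_j\Gamma_1$ show that $v_1$ divides $\Gamma_1$.

**Definition 2.3.** Let $A\subset V^*$. A map $h$ from a convex set into $V$ is *$A$-quasiconvex* if $h_a:=a\circ h$ is quasiconvex for every $a\in A$. The set $A$ is *rigid* if every quadratic map $\Gamma:V\to V$ satisfying

$$a(\Gamma(v))\ge0\quad\text{whenever }a\in A,\ v\in V,\ a(v)=0\tag{1}$$

is radial.

Neither notion changes if we discard $0$ from $A$ or multiply its elements by positive numbers. When convenient, we identify $V$ and $V^*$ with Euclidean $R^n$. We write $B_r$ for the open ball of radius $r$ about the origin.

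**Lemma 2.4.** *Every rigid set contains a finite rigid subset. If $A$ is a finite rigid set of unit vectors, then there are $\gamma\in(0,1/3)$ and $N>0$ with the following properties.*

(i) *For all unit vectors $\nu,w$, some $a\in A$ satisfies $|a\cdot\nu|\le1-3\gamma$ and $a\cdot w\le-\gamma$. In particular,*

$$\gamma|w|\le\max_{a\in A}a\cdot w\quad\text{for all }w\in R^n.\tag{2}$$

(ii) *The distance from any matrix $M$ to the scalar matrices is at most $N\max\{|a\cdot Mv|:a\in A,\ v\perp a,\ |v|=1\}$.*

*Proof.* Adding a radial map to $\Gamma$ does not affect (1). Take a linear complement of the radial maps in the space of quadratic maps. Each element of its unit sphere violates (1) for some $a\in A$, and so do all nearby elements. Compactness gives the finite subset.

The map $\Gamma(v)=(\nu\cdot v)^2w$ is not radial. Hence there are $a\in A$ and $v\perp a$ with $\nu\cdot v\ne0$ and $a\cdot w<0$. In particular $|a\cdot\nu|<1$, and (i) follows by compactness in $(\nu,w)$.

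If the maximum in (ii) is zero, then $\Gamma(v)=v_1Mv$ satisfies (1). It is therefore radial, so $M$ is scalar. Thus the maximum is a norm on matrices modulo scalars, which proves (ii). □

## 3 Rigidity result of admissible kernels

In the next two lemmas, $A$ is a finite rigid set of unit vectors in $R^n$. The letter $N$ denotes constants depending only on $A$.

**Lemma 3.1.** (i) *There is $\delta_0>0$ with the following property. If $h:B_8\to R^n$ is $A$-quasiconvex and $|h-\mathrm{id}|\le\delta\le\delta_0$ on $B_1$, then $|h-\mathrm{id}|\le N\delta$ on $B_8$.*

(ii) *If $h$ is $A$-quasiconvex on an open convex set $\Omega\subset R^n$ and equals the identity on some ball, then it equals the identity on $\Omega$.*

*Proof.* Let $h$ be $A$-quasiconvex on a convex set $\Omega\supset B_1$, with $|h-\mathrm{id}|\le\delta<\gamma^2/12$ on $B_1$. We claim that

$$|h-\mathrm{id}|\le6\delta/\gamma^2\quad\text{on }\Omega\cap B_{1+\gamma}.\tag{3}$$

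Let $u\in\Omega$, $1\le|u|<1+\gamma$ and $w:=h(u)-u\neq0$. By Lemma 2.4, some $a\in A$ satisfies $|a\cdot u|\le1-2\gamma$ and $a\cdot w\le-\gamma|w|$. For $6\delta/\gamma<t<\gamma/2$, put

$$u':=(a\cdot u-t)a,\qquad u'':=u'+\tfrac{\gamma}{3}(u-u').$$

Then $|u'|\le1-3\gamma/2$ and $|u-u'|<3$, so both points lie in $B_1$. Since $a\cdot u''=a\cdot u'+\gamma t/3>a\cdot u'+2\delta$, we have

$$h_a(u'')>a\cdot u'+\delta\ge h_a(u').$$

As $u''\in[u',u]$, quasiconvexity gives $h_a(u)\ge h_a(u'')>a\cdot u-t$. Hence $\gamma|w|<t$. Letting $t\downarrow6\delta/\gamma$ proves (3).

The change $h\mapsto(h(c+r\,\cdot)-c)/r$ preserves $A$-quasiconvexity, so (3) can be applied to any ball. Finitely many applications to concentric balls give (i). For (ii), use (3) with $\delta=0$ to move a small ball along any segment of $\Omega$, in steps of $\gamma$ times its radius. □

**Lemma 3.2.** *Let $h_k=\mathrm{id}+\varepsilon_k\psi_k$ be $A$-quasiconvex on $B_8$, where $|\psi_k|\le1$ and $0<\varepsilon_k\to0$. Then a subsequence of $\{\psi_k\}$ converges uniformly on $B_2$ to a map of the form*

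$$\psi(u)=c+Mu+(b\cdot u)u,\tag{4}$$

*where $b,c\in R^n$ and $M$ is a matrix.*

*Proof.* We may assume $\varepsilon_k<1/6$. We omit the index $k$ in the first three steps.

*Step 1: monotonicity.* For $a\in A$ and $u,u'\in B_7$,

$$a\cdot(u'-u)>2\varepsilon|u'-u|\quad\Longrightarrow\quad h_a(u')\ge h_a(u).\tag{5}$$

Indeed, let $e=(u'-u)/|u'-u|$. Then $h_a(u-e)<a\cdot u-\varepsilon\le h_a(u)$, and $u\in[u-e,u']$.

*Step 2: equicontinuity after smoothing.* Convex sets are Lebesgue measurable and $A$ spans $R^n$, so $\psi$ is measurable. Fix $\theta\in(0,1)$ and put $\tau=\theta\varepsilon$. Let $\psi^\theta$ be the convolution of $\psi$ with a fixed smooth even probability density on $B_1$, rescaled to $B_\tau$. On $B_6$, the corresponding convolution of $h$ is $h^\theta=\mathrm{id}+\varepsilon\psi^\theta$, and $|D\psi^\theta|\le N/(\theta\varepsilon)$.

Let $v\perp a$ be a unit vector. By (5), $h_a^\theta$ is nondecreasing in the directions $\pm v+4\varepsilon a$. Thus

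$$0\le4\varepsilon\pm\varepsilon\,\partial_v\psi^\theta_a+4\varepsilon^2\partial_a\psi_a^\theta,$$

and so $|\partial_v\psi_a^\theta|\le N/\theta$. Write $\varphi=\psi^\theta$, with coordinates $\varphi_i$. By Lemma 2.4(ii),

$$\partial_j\varphi_i=O(1),\qquad\partial_i\varphi_i-\partial_j\varphi_j=O(1)\qquad(i\ne j).\tag{6}$$

The constants in this step depend only on $A$ and $\theta$.

Fix $i\ne j$ and put $\Delta_t(u):=\varphi_i(u+te_i)-\varphi_i(u)$. By (6), the derivative of $\varphi_i-\varphi_j$ in the direction $e_i+e_j$ is $O(1)$. Using also the first estimate in (6), we obtain

$$\Delta_t(u)=\varphi_j(u+te_j)-\varphi_j(u)+O(t).$$

The right side changes by $O(t)$ when $u$ is replaced by $u+te_i$. Hence

$$\Delta_{2t}(u)=2\Delta_t(u)+O(t)\qquad(u\in B_4,\ 0<t\le1/2).$$

Double $t$ until it lies in $(1/2,1]$, and use $|\varphi|\le1$. This gives $\Delta_t(u)=O(t(1+|\log t|))$. Together with (6), it shows that $\psi^\theta$ has a modulus of continuity $\omega_\theta$ on $B_3$ which does not depend on $k$.

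*Step 3: removal of the smoothing.* Let $u\in B_2$. Every point of $u+2\tau a+B_\tau$ has the form $u+v$ with $a\cdot v>|v|/3$. So (5), and the same argument with $-2\tau a$, give

$$h_a^\theta(u-2\tau a)\le h_a(u)\le h_a^\theta(u+2\tau a).$$

Therefore $|\psi_a-\psi_a^\theta|\le2\theta+\omega_\theta(2\theta\varepsilon)$ on $B_2$. By (2),

$$\limsup_{k\to\infty}\ \sup_{B_2}|\psi_k-\psi_k^\theta|\le2\theta/\gamma.$$

By the Arzelà-Ascoli theorem, there is a subsequence along which $\psi_k^{1/j}$ converges uniformly on $B_2$ for every integer $j\ge2$. Along it, $\psi_k$ converges uniformly on $B_2$ to a continuous map $\psi$.

*Step 4: the form of the limit.* Let $u_0,u_1\in B_2$ satisfy $a\cdot u_0=a\cdot u_1=s$, and let $m$ be their midpoint. At the two points $u_i-\varepsilon_k\psi_a(u_i)a$, the function $a\cdot h_k$ equals $s+o(\varepsilon_k)$. At their midpoint it equals

$$s+\varepsilon_k\Big(\psi_a(m)-\tfrac12\psi_a(u_0)-\tfrac12\psi_a(u_1)\Big)+o(\varepsilon_k).$$

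Quasiconvexity shows that the bracket is nonpositive. Thus $\psi_a$ is convex on each section of $B_2$ orthogonal to $a$.

Any mollification $\varphi$ of $\psi$ has the same property on a slightly smaller ball. Hence $v\mapsto D^2\varphi(u)(v,v)$ satisfies (1). By rigidity, there is a smooth map $\beta$ with

$$\partial_i\partial_j\varphi_l=\beta_i\delta_{jl}+\beta_j\delta_{il}.$$

For $i\ne j$, symmetry of third derivatives gives

$$\partial_i\beta_i=\partial_j\partial_i^2\varphi_j=0,\qquad2\partial_j\beta_i=\partial_j\partial_i^2\varphi_i=\partial_i\beta_j.$$

Exchanging $i$ and $j$ in the second identity gives $\partial_j\beta_i=0$. So $\beta$ is constant and $\varphi$ has the form (4). Such maps form a finite-dimensional space, so $\psi$ has this form too. □

**Theorem 3.3.** *Let $n\ge2$, let $A\subset R^n$ be rigid, and let $\Omega\subset R^n$ be an open convex set containing $0$. Suppose that $h:\Omega\to R^n$ is $A$-quasiconvex, $h(0)=0$, and $h(u)=u+o(|u|)$ as $u\to0$. Then there is $b\in R^n$ such that*

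$$1+b\cdot u>0\quad\text{and}\quad h(u)=\frac{u}{1+b\cdot u}\qquad\text{for all }u\in\Omega.$$

*Proof.* We may assume that $A$ is a finite set of unit vectors. For large $k$, the maps $h_k(u):=kh(u/k)$ are defined on $B_{16}$, and they converge uniformly there to the identity.

Let $\mathcal P$ be the family of maps $\Pi(u)=(Mu+c)/(1+b\cdot u)$ with $|M-I|,|c|,|b|\le r$. Fix $r>0$ so small that each $\Pi$ is an invertible projective transformation with positive denominator on $B_8$, and

$$\Pi(B_8)\subset B_{16},\qquad\Pi^{-1}(B_{1/2})\subset B_1.$$

These maps send segments of $B_8$ onto segments, so $h_k\circ\Pi$ is $A$-quasiconvex on $B_8$. Put

$$\varepsilon_k:=\inf_{\Pi\in\mathcal P}\ \sup_{B_1}|h_k\circ\Pi-\mathrm{id}|.$$

Then $\varepsilon_k\to0$.

First, we show that $\varepsilon_k=0$ for some $k$. Suppose not, and choose $\Pi_k\in\mathcal P$ for which the supremum is at most $2\varepsilon_k$. Then $\Pi_k\to\mathrm{id}$ on $B_1$, so the coefficients $(M,c,b)$ of $\Pi_k$ tend to $(I,0,0)$. By Lemma 3.1(i), for large $k$,

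$$h_k\circ\Pi_k=\mathrm{id}+N\varepsilon_k\psi_k,\qquad|\psi_k|\le1\ \text{ on }B_8.$$

By Lemma 3.2, we may assume that $\psi_k$ converges uniformly on $B_2$ to a map $\psi$ of the form (4). With the coefficients of $\psi$, define

$$\Sigma_k(u):=\frac{u-N\varepsilon_k(c+Mu)}{1+N\varepsilon_k\,b\cdot u}=u-N\varepsilon_k\psi(u)+O(\varepsilon_k^2).$$

Then $h_k\circ\Pi_k\circ\Sigma_k=\mathrm{id}+o(\varepsilon_k)$ uniformly on $B_1$. Since $\Pi_k\circ\Sigma_k\in\mathcal P$ for large $k$, this contradicts the definition of $\varepsilon_k$.

Next, fix $k$ with $\varepsilon_k=0$. Take $\Pi_j\in\mathcal P$ such that $h_k\circ\Pi_j\to\mathrm{id}$ uniformly on $B_1$ and the coefficients of $\Pi_j$ converge to those of some $\Pi\in\mathcal P$. Evaluating at $\Pi_j^{-1}(u)$ shows that $h_k=\Pi^{-1}$ on $B_{1/2}$. So $h$ is projective near $0$. By its first-order expansion, it coincides there with $\Pi_0(u):=u/(1+b\cdot u)$ for some $b$.

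Finally, let $\Omega':=\{u\in\Omega:1+b\cdot u>0\}$. Lemma 3.1(ii), applied to $h\circ\Pi_0^{-1}$ on the open convex set $\Pi_0(\Omega')$, gives $h=\Pi_0$ on $\Omega'$. If $\Omega'\ne\Omega$, some $u\in\Omega$ satisfies $1+b\cdot u=0$, and $|h(tu)|\to\infty$ as $t\uparrow1$. But $h_a(tu)\le\max\{0,h_a(u)\}$ for all $a\in A$, contrary to (2). □

**Remark 1.** Compare [1, Theorem 2.17], where an injective map sends every segment into a segment, and [2, Theorem 1.7], where an injective map of projective space sends the lines through $n+2$ suitably placed points onto lines. Theorem 3.3 assumes no flatness, injectivity or continuity away from $0$. In exchange it has a condition at $0$. This cannot simply be omitted, since $h(u)=\chi(u_1)w$ is $A$-quasiconvex for every $A$, every vector $w$ and every monotone $\chi$.

The scheme of linearizing around a near-solution is borrowed from regularity theory; see, for example, [9]. The doubling argument in Step 2 is the classical estimate for the Zygmund class.

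Invexity supplies exactly the first-order condition needed in Theorem 3.3.

**Theorem 3.4.** *Let $\eta$ be admissible for $F$ at $x\in\operatorname{int}K$. Let $L:X\to V$ be a continuous linear surjection onto a space of finite dimension $n\ge2$, and suppose that $\{a\in V^*:a\circ L\in D(x)\}$ is rigid. Then there is $b\in X^*$ such that*

$$1+b(u-x)>0\quad\text{and}\quad L\eta(u,x)=\frac{L(u-x)}{1+b(u-x)}\qquad\text{for all }u\in\operatorname{int}K.\tag{7}$$

*If $K=X$, then $b=0$.*

*Proof.* Let $x=0$ and $h(u):=L\eta(u,0)$. Choose a finite rigid set $A$ of unit vectors such that each $a\in A$ satisfies $a\circ L=\ell\circ F'(0,y)$ for some $\ell\in\operatorname{ext}C^*$ and $y\in E$. By (A2) and Lemma 2.2, $h$ is $A$-quasiconvex. By (A1),

$$h_a(u)\le\ell\big(F(u,y)-F(0,y)\big)=a\cdot Lu+o(\|u\|).$$

Thus (2) gives $h(0)=0$ and $h(u)=Lu+o(\|u\|)$.

Let $W\subset X$ be any subspace which $L$ maps bijectively onto $V$. Theorem 3.3 gives a linear functional $b_W$ on $W$ for which (7) holds on $W\cap\operatorname{int}K$. Each $u\notin\ker L$ lies in some such $W$. The number $b(u):=b_W(u)$ is determined by $h(tu)$ for small $t>0$, so it does not depend on $W$. If $Lz$ and $Lu$ are independent, then $z$ and $u$ lie in a common $W$, and

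$$b(z+tu)=b(z)+tb(u)\qquad(t\in R).\tag{8}$$

Next, we show that $b$ extends to a linear functional. Let $X_0$ be a finite-dimensional subspace with $L(X_0)=V$. Choose a basis $e_1,\dots,e_m$ of $X_0$ outside $\ker L$, and define a linear functional $\beta$ by $\beta(e_i)=b(e_i)$. The set of $z\in X_0$ with $Lz\notin R\,Le_i$ for all $i$ is nonempty and open. By (8), $b-\beta$ is constant on an open coordinate cube contained in this set.

Given $u\in X_0\setminus\ker L$, choose $z$ in the cube with $Lz\notin R\,Lu$. Then (8) with small $t$ gives $b(u)=\beta(u)$. The functionals $\beta$ for different $X_0$ are therefore compatible, and they define a linear extension of $b$ to $X$.

We have $1+b>0$ on $\operatorname{int}K\setminus\ker L$. Approaching the remaining points along lines gives $1+b\ge0$ on $\operatorname{int}K$. Hence $b$ is continuous, and $1+b>0$ on this open set.

It remains to treat $u\in\ker L\cap\operatorname{int}K$. For $z\notin\ker L$,

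$$h_a(u)\le\max\{h_a(u+tz),h_a(u-tz)\}\to0\qquad(t\to0).$$

So $h(u)=0$ by (2), and (7) holds. Finally, $1+b>0$ on all of $X$ forces $b=0$. □

**Corollary 3.5.** *Let $X=R^n$, $n\ge2$, let $K$ be open, and suppose that $D(x)$ is rigid for every $x\in K$. Then $\eta$ is admissible if and only if there are $b_x\in X^*$, $x\in K$, such that, for all $u,x\in K$ and $y\in E$,*

$$1+b_x(u-x)>0,\qquad\eta(u,x)=\frac{u-x}{1+b_x(u-x)},$$

$$\big(1+b_x(u-x)\big)\big(F(u,y)-F(x,y)\big)-F'(x,y)(u-x)\in C.$$

*In this case* (Q) *is the ordinary vector variational inequality. If $K=R^n$, then $\eta(u,x)=u-x$, and $F(\cdot,y)$ is $C$-convex for every $y\in E$.*

*Proof.* Necessity is Theorem 3.4 with $L=I$, followed by (A1). Conversely, the last inclusion is (A1), and (A2) holds because $\eta(\cdot,x)$ sends segments onto segments. Since $\eta(u,x)$ is a positive multiple of $u-x$, it can be replaced by $u-x$ in (Q).

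If $K=R^n$, then $b_x=0$. Adding the last inclusions for $u_1$ and $u_2$ at $x=tu_1+(1-t)u_2$, with weights $t$ and $1-t$, gives $C$-convexity. □

**Remark 2.** Proposition 3.7 of [6] derives convexity from the assumptions that $\eta(\cdot,x)$ is affine and $\eta(x,x)=0$. On the whole space, and under the rigidity assumption, Corollary 3.5 derives both of these assumptions from (A1) and (A2).

## 4 Criteria for rigidity and their sharpness

In this section $Z=R^p$ and $C$ is closed. Let $V\subset Z$ be a subspace with

$$n:=\dim V\ge2,\qquad V\cap C=\{0\},\tag{9}$$

and put $A(V):=\{\ell|_V:\ell\in\operatorname{ext}C^*\}$. By separation, $V\cap C=\{0\}$ means that some $\lambda\in\operatorname{int}C^*$ annihilates $V$. When $V$ is the range of $F'(x,y)$, this is the multiplier rule with a strictly positive multiplier. If $A(V)$ is rigid, Theorem 3.4 applies with $L=F'(x,y)$.

**Definition 4.1.** A set $A\subset V^*$ is *flexible* if there is a smooth $A$-quasiconvex map $h$ from a convex neighborhood of $0$ in $V$ into $V$, with $h(0)=0$ and $h'(0)=I$, which is not of the form $v/(1+b(v))$ on any neighborhood of $0$.

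By Theorem 3.3, a rigid set is not flexible.

**Remark 3.** If $A(V)$ is flexible, then conclusion (7) can fail. Take $X=V$, a small closed ball $K$ about $0$, a singleton $E$, and

$$F(u,y)=h(u),\qquad\eta(u,x)=h'(x)^{-1}\big(h(u)-h(x)\big).$$

Since $C=\{z:\ell(z)\ge0\text{ for all }\ell\in\operatorname{ext}C^*\}$, the kernel $\eta$ is admissible. The other hypotheses of [6, Theorem 3.3] hold as well, because $\eta$ is smooth and vanishes on the diagonal, $K$ is compact and $E$ is a singleton. By (9), no other kernel satisfies (A1). Yet $\eta(\cdot,0)=h$ is not linear fractional.

**Lemma 4.2.** *Suppose that there are nonzero $\nu\in V^*$ and $w\in V$ such that every $a\in A$ either is a multiple of $\nu$ or satisfies $a(w)\ge0$. Then $A$ is flexible.*

*Proof.* Scale $w$ so that $|\nu(w)|\le1$, and put

$$h(v):=v+\rho(\nu(v))w,\qquad\rho(t):=\tfrac12\big(\sqrt{1+t^2}-1\big).\tag{10}$$

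If $a(w)\ge0$, then $h_a$ is convex. If $a$ is a multiple of $\nu$, then $h_a$ is a monotone function of $\nu(v)$, since $|\rho'|<1/2$. Finally, $h(v)$ is not parallel to $v$ when $\nu(v)\ne0$ and $v\notin Rw$. □

**Theorem 4.3.** *Let $C=R^p_+$, let $V$ satisfy* (9), *and suppose that $p\le n+3$. Put*

$$\Lambda:=\Big\{\lambda\in V^\perp:\lambda\ge0,\ \sum_j\lambda_j=1\Big\}.$$

*The following statements are equivalent.*

(a) *$A(V)$ is rigid.*

(b) *$A(V)$ is not flexible.*

(c) *$p=n+3$ and $\Lambda$ is a polygon with $p$ sides.*

*Proof.* We already know that (a) implies (b). Up to positive multiples, $A(V)$ consists of the coordinate functionals $v\mapsto v_j$. We pass to the Gale transform [11, Chapter 6]. Let $g_j$ be the functional $\lambda\mapsto\lambda_j$ on $V^\perp$, so that

$$V=\Big\{v\in R^p:\sum_jv_jg_j=0\Big\}.$$

Since $V^\perp$ contains a strictly positive vector, the $g_j$ are nonzero and generate a pointed cone of dimension $p-n$. The set $\Lambda$ is a cross-section of its dual cone. Thus (c) says that this dimension is three and the $g_j$ lie on $p$ distinct extreme rays.

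Suppose that (c) fails. Since $p\ge3$ and $p-n\le3$, some $g_i$ is a nonnegative combination of the others. Hence there is $w\in V$ with $w_i=-1$ and $w_j\ge0$ for $j\ne i$. Lemma 4.2 with $\nu(v)=v_i$ shows that (b) fails.

Now assume (c), and number the $g_j$ in cyclic order. Here $p\ge5$, and any three of the $g_j$ are independent. So each four-element index set supports a nonzero vector of $V$, unique up to scale, whose four coordinates are all nonzero. We call such a vector a *circuit*. Let $\Gamma:V\to V$ be quadratic, with $\Gamma_j(v)\ge0$ whenever $v_j=0$. We show in three steps that $\Gamma$ is radial.

*Step 1. If $w$ is a circuit on four cyclically consecutive indices, then $\Gamma_i(w)=0$ for every other index $i$.*

Let the four indices be $1,2,3,4$. We may multiply the $g_j$ by positive numbers, since this only rescales the coordinates $v_j$. After doing so and changing the basis of $R^3$, we can assume that

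$$g_1=(1,-1,1),\quad g_2=(1,1,1),\quad g_3=(1,1,-1),\quad g_4=(1,-1,-1).$$

The pairs $g_1,g_2$ and $g_3,g_4$ span facets of the cone. Hence each remaining $g_j$ can be scaled to $(1,r_j,s_j)$ with $|s_j|<1$. Extremality gives $|r_j|>1$. Put

$$\theta:=\min_{j>4}\frac{1-s_j^2}{r_j^2-s_j^2}\in(0,1).$$

The region $\theta r^2+(1-\theta)s^2\le1$ contains all $p$ points. Its boundary ellipse passes through the first four and through at least one more, say $g_m$. If $g_i$ lies on the ellipse, we choose $m=i$. Let $I:=\{1,2,3,4,m\}$.

Identify $R^3$ linearly with the symmetric $2\times2$ matrices so that the cone over this region becomes the positive semidefinite cone. Write $G_j$ for the matrix corresponding to $g_j$. After a change of basis of $R^2$ and a further positive scaling,

$$G_j=\xi_j\xi_j^T,\qquad\xi_j=(1,t_j)^T\qquad(j\in I),$$

with distinct $t_j$. Let $c_j:=\prod_{l\in I\setminus\{j\}}(t_j-t_l)^{-1}$. Lagrange interpolation gives $\sum_{j\in I}c_jt_j^k=0$ for $0\le k\le3$. Consequently, for $\zeta\in R^2$, the formulas

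$$v_j(\zeta):=c_j(\zeta_2-t_j\zeta_1)\quad(j\in I),\qquad v_j(\zeta):=0\quad(j\notin I)$$

define a vector $v(\zeta)\in V$. Moreover, $v(\xi_m)$ is a nonzero multiple of $w$.

Write $\Gamma_j(v(\zeta))=\zeta^TS_j\zeta$ with $S_j$ symmetric. Since $\Gamma$ takes values in $V$, we have $\sum_j(\zeta^TS_j\zeta)G_j=0$ for all $\zeta$. Hence $\sum_jS_j\otimes G_j=0$, and so

$$\sum_{j=1}^p\operatorname{tr}(S_jG_j)=0.\tag{11}$$

For $j\in I$, the $j$th term is $\Gamma_j(v(\xi_j))$, which is nonnegative because $v_j(\xi_j)=0$. For $j\notin I$, both $S_j$ and $G_j$ are positive semidefinite. Therefore every term of (11) vanishes.

If $i=m$, this gives $\Gamma_i(w)=0$. Otherwise $G_i$ is positive definite, so $S_i=0$, and again $\Gamma_i(w)=0$.

*Step 2. For each $i$, we have $\Gamma_i(v)=v_ib_i(v)$ with $b_i\in V^*$.*

There are $p-4=n-1$ sets of four cyclically consecutive indices which avoid $i$. Their circuits are independent, as their successive supports show. They therefore form a basis of $\{v\in V:v_i=0\}$. On this hyperplane, $\Gamma_i$ is positive semidefinite and vanishes at each basis vector. Hence it vanishes on the hyperplane.

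*Step 3. All the $b_i$ are equal.*

For any five-element index set $J$, let $V_J$ be the plane of vectors in $V$ supported in $J$. By Step 2, $\Gamma$ maps $V_J$ into itself. It also maps each of the five distinct lines $\{v\in V_J:v_j=0\}$, $j\in J$, into itself. The cubic form $\det(v,\Gamma(v))$ on $V_J$ thus vanishes on five lines, and hence identically. So $b_j=b_k$ on $V_J$ for all $j,k\in J$.

Now fix distinct $j,k,l$. The $n$ circuits on the sets $\{j,k,l,m\}$, $m\notin\{j,k,l\}$, form a basis of $V$. Each lies in some $V_J$ with $j,k\in J$. Hence $b_j=b_k$ on $V$, and $\Gamma$ is radial. □

**Remark 4.** For every $n\ge2$, condition (c) holds on a nonempty open set of subspaces. For example, take $g_j=(1,j,j^2)$, $1\le j\le n+3$, and perturb.

Conversely, a finite rigid set $\{a_1,\dots,a_p\}\subset R^n$ gives a subspace $\{(a_j\cdot v)_j:v\in R^n\}$ of $R^p$, which satisfies (9) by (2). Hence **the least number of elements of a rigid set in $R^n$ is exactly $n+3$**. A set of at most $n+2$ elements is in fact flexible. This follows from Theorem 4.3 if (9) holds, and from Lemma 4.2 otherwise, since then some $w\ne0$ has $a_j\cdot w\ge0$ for all $j$.

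If $p\le n+3$ and (c) fails, the map (10) in the proof is defined on all of $V$ and has invertible derivative everywhere. Its $i$th component $v_i-\rho(v_i)$ is not convex. So the construction of Remark 3 gives a function on the whole space which has an admissible kernel and is not $C$-convex.

In dimension two, we need no bound on the number of functionals.

**Theorem 4.4.** *For any $A\subset R^2$, the following statements are equivalent.*

(a) *$A$ is rigid.*

(b) *$A$ is not flexible.*

(c) *No nonzero cubic form is nonnegative on $A$.*

*Proof.* Let $a^\perp$ be the rotation of $a$ through a right angle. The linear map which sends $\Gamma$ to the form $q(a):=a\cdot\Gamma(a^\perp)$ is onto the cubic forms. Its null space consists of the radial maps. Condition (1) says that $q\ge0$ on $A$. Thus (a) and (c) are equivalent, and we know that they imply (b).

Suppose that a nonzero cubic form $q$ is nonnegative on $A$. There are two cases.

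First, suppose that $q(a)=(a\cdot w)q_0(a)$ with $q_0$ positive semidefinite. The zeros of $q_0$ lie on a line $R\nu$, and Lemma 4.2 applies.

Otherwise $q$ has three pairwise independent real linear factors. After a linear change of coordinates, $q(\alpha,\beta)=-\alpha\beta(\alpha+\beta)$. On $(-1,\infty)^2$, take

$$h(v)=\big(\log(1+v_1),\log(1+v_2)\big).$$

Let $a=(\alpha,\beta)$ satisfy $q(a)\ge0$. If $\alpha\beta=0$, then $h_a$ is a monotone function of one coordinate. If $\alpha,\beta<0$, it is convex. If $\alpha>0>\beta$, then $\alpha\ge|\beta|$, and its sublevel sets are the convex sets

$$\{v:1+v_2\ge\kappa(1+v_1)^{\alpha/|\beta|}\},\qquad\kappa>0.$$

The case $\beta>0>\alpha$ is symmetric, and $\alpha,\beta>0$ cannot occur. So $A$ is flexible. □

**Example 1.** Let $a_1,\dots,a_m$ be the unit normals of a regular $m$-gon. On the unit circle, a cubic form is a combination of the first and third harmonics. For $m\ge4$, its values at the $a_j$ therefore sum to zero, so it can be nonnegative at all of them only by vanishing there. For $m=3$, a third harmonic is positive at all the $a_j$. Counting the lines spanned by the $a_j$, we see that this set is rigid exactly when $m=5$ or $m\ge7$.

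Let $K=R^2$, $C=R^m_+$ and $F_j(u,y)=\chi_j(a_j\cdot u)$, where $\chi_j'>0$. As in Example 2 of [6], each component is a monotone function of a linear functional. For $m=5$ or $m\ge7$, however, Corollary 3.5 shows that an admissible kernel exists if and only if every $\chi_j$ is convex.

**Example 2.** On a proper subset, the denominator in (7) cannot be dropped. Let $a_1,\dots,a_5$ be the normals of a regular pentagon, $K=B_1\subset R^2$, $C=R^5_+$ and $0<|\beta|<1$. Put

$$F_j(u,y)=\frac{a_j\cdot u}{1+\beta\cdot u},\qquad\eta(u,x)=\frac{1+\beta\cdot x}{1+\beta\cdot u}\,(u-x).$$

Then (A1) holds with $F(u,y)-F(x,y)=F'(x,y)\eta(u,x)$, and $\eta$ is admissible. Up to positive multiples, each $D(x)$ is an invertible linear image of $\{a_1,\dots,a_5\}$, so it is rigid. The components of $F$ sum to zero and are not affine, so $F$ is not $C$-convex.

For some standard nonpolyhedral cones, rigidity is automatic.

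**Proposition 4.5.** *If $C^*$ has no two-dimensional face, then $A(V)$ is rigid for every $V$ satisfying* (9). *This applies to Lorentz cones of dimension at least three and to cones of positive semidefinite matrices.*

*Proof.* Let $\Gamma$ satisfy (1), and let $v\in V\setminus\{0\}$. An extreme ray of the hyperplane section $C^*\cap v^\perp$ lies in a face of $C^*$ of dimension at most two. It is therefore an extreme ray of $C^*$. Consequently $\ell(\Gamma(v))\ge0$ for all $\ell\in C^*\cap v^\perp$.

Choose $\lambda\in V^\perp\cap\operatorname{int}C^*$. It is an interior point of this section relative to $v^\perp$, and $\lambda(\Gamma(v))=0$. Thus all of $v^\perp$ annihilates $\Gamma(v)$, that is, $\Gamma(v)\in Rv$.

The cones mentioned are self-dual. The nonzero proper faces of a Lorentz cone are rays, and the faces of a real semidefinite cone have dimensions $k(k+1)/2$. □

**Corollary 4.6.** *Let $\eta$ be admissible for $F$ at $x\in\operatorname{int}K$, let $y\in E$, and suppose that the range $V$ of $F'(x,y)$ satisfies* (9). *Assume one of the following conditions:*

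(i) *$C=R^p_+$, $p=n+3$, and $\Lambda$ is a polygon with $p$ sides;*

(ii) *$n=2$, and no nonzero cubic form is nonnegative on $A(V)$;*

(iii) *$C^*$ has no two-dimensional face.*

*Then* (7) *holds with $L=F'(x,y)$. If $K=X$, then*

$$F(u,y)-F(x,y)-F'(x,y)(u-x)\in C\quad\text{for all }u\in X.$$

*Proof.* In each case $A(V)$ is rigid. Apply Theorem 3.4 and (A1). □

**Remark 5.** Rigidity is not exceptional. For $p\ge5$ independent uniformly distributed directions in the plane, the vectors of cubic monomials are symmetrically distributed in $R^4$ and are almost surely in general position. By Theorem 4.4 and Wendel's formula [10] for the probability that such vectors lie in a half-space, the directions form a rigid set with probability

$$1-2^{1-p}\sum_{k=0}^3\binom{p-1}{k}.$$

This equals $1/2$ for $p=8$ and tends to $1$.

For $n\ge3$ and more than $n+3$ functionals, we have proved that rigidity is sufficient for the conclusion of Theorem 3.3. We do not claim that it is necessary there.

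## References

[1] S. Artstein-Avidan, D. I. Florentin and V. D. Milman, Order Isomorphisms on Convex Functions in Windows, in "Geometric Aspects of Functional Analysis", Lecture Notes in Math. **2050**, Springer (2012), 61–122.

[2] S. Artstein-Avidan and B. A. Slomka, The Fundamental Theorems of Affine and Projective Geometry Revisited, *Commun. Contemp. Math.* (2017), **19**; arXiv:1604.01762.

[3] J. Benoist, J. M. Borwein and N. Popovici, A Characterization of Quasiconvex Vector-Valued Functions, *Proc. Amer. Math. Soc.* (2003), **131**, 1109–1113.

[4] B. D. Craven and B. M. Glover, Invex Functions and Duality, *J. Austral. Math. Soc. (Series A)* (1985), **39**, 1–20.

[5] K. R. Kazmi and S. Khan, Existence of Solutions for a Vector Saddle Point Problem, *Bull. Austral. Math. Soc.* (2000), **61**, 201–206.

[6] K. Kimura, Existence Results for Cone Saddle Points by Using Vector Variational-like Inequalities, *Nihonkai Math. J.* (2004), **15**, 23–32.

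[7] Zs. Páles, Characterization of Segment and Convexity Preserving Maps, arXiv:1212.1268 (2012).

[8] L. Pirio, Sur la linéarisation des tissus, *Enseign. Math.* (2009), **55**; arXiv:0811.1810.

[9] O. Savin, Small Perturbation Solutions for Elliptic Equations, *Comm. Partial Differential Equations* (2007), **32**, 557–578.

[10] J. G. Wendel, A Problem in Geometric Probability, *Math. Scand.* (1962), **11**, 109–111.

[11] G. M. Ziegler, "Lectures on Polytopes", Graduate Texts in Math. **152**, Springer, New York (1995).
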